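# A short proof of finiteness and correctness of the hybrid patch decomposition algorithm

Claude

*Autonomous unpublished manuscript*

**Abstract**

The algorithm HyPaD of Eichfelder and Warnow encloses the nondominated set of a feasible multi-objective mixed-integer optimization problem with convex, continuously differentiable functions and bounded variables. Their main theorem says that, with exactly solved subproblems, the algorithm stops after finitely many iterations and returns an enclosure of width at most a given $\varepsilon>0$. We give a short, self-contained proof for the same algorithm under the same assumptions. It rests on two observations: an update of a bound set removes exactly one open orthant, and the first boxes treated in different improvement steps of a patch have centers more than $\varepsilon/2$ apart. Search regions, stable sets, closure arguments and volumes of coverages are not needed.

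**Key Words:** multi-objective optimization, mixed-integer optimization, enclosure, finite termination

**Mathematics subject classifications (MSC 2010):** 90C11, 90C25, 90C29

## 1 Introduction

An optimization problem with several objectives and with both continuous and integer variables typically has infinitely many nondominated points. One way to approximate them is to cover them by finitely many thin boxes. We study this task for

$$\min_x\ f(x)\quad\text{s.t.}\quad g(x)\le 0,\quad x\in X:=X_C\times X_I. \tag{MOMICP}$$

All components of $f\colon\mathbb R^{n+m}\to\mathbb R^p$ and $g\colon\mathbb R^{n+m}\to\mathbb R^q$ are convex and continuously differentiable, $X_C\subseteq\mathbb R^n$ is a compact box, and $X_I\subseteq\mathbb Z^m$ is the set of integer points of a compact box. The feasible set is assumed to be nonempty.

Eichfelder and Warnow [5] introduced the algorithm HyPaD for this problem. It alternates between a mixed-integer linear relaxation and the patches, which are the continuous problems obtained by fixing the integer variables. Their main result [5, Theorems 6.5 and 6.7] is that HyPaD, with exactly solved subproblems, is finite and computes an enclosure of width at most $\varepsilon$.

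We know of no earlier proof other than theirs. It identifies the computed sets as local bound sets in the sense of Klamroth, Lacour and Vanderpooten [8]. These describe open search regions inside an initial box. One therefore has to locate the update points in that box, pass to stable subsets, and recover the closed enclosure by a limit argument. Finiteness comes from a three-case estimate for the volume that the coverage of a patch loses in each step.

The theory of local bound sets has since been extended, see the introduction to it in [2]. Eichfelder and Hoff [3, Theorem 3.27] justify the update procedure for arbitrary finite sets of update points, and Warnow [10, Lemma 2.15] derives the enclosure property for general ordering cones. Both results are again formulated through search regions.

In this paper we bypass that theory and work directly with the closed sets that define the enclosure. A single identity (Lemma 3.1) shows that all bounds stay valid, that they only improve, and that an excluded point never returns. Finiteness for a patch then follows because a bounded set contains only finitely many points at mutual distance greater than $\varepsilon/2$ (Lemma 4.2). No result from the references is used in the proofs.

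Several ideas come from earlier work. Lemma 3.1 is the closed counterpart of the splitting of search zones in [8], and is essentially the rule for cutting a polyblock in monotonic optimization [9]. Proving termination by separating iterates in a compact set is familiar from cutting-plane methods [7], and a packing argument for convex vector optimization appears in [1]. The threshold $1/2$ in Lemma 4.1 is taken from [5, Theorem 4.1]. Lemma 5.1 reproves two known facts, and the bookkeeping over integer assignments in Section 6 follows [5]. Our contribution is to show that these elementary tools suffice for the whole theorem.

Section 2 fixes the notation, and Section 3 treats the bound updates. The patches are analyzed in Section 4 and the relaxation in Section 5. Section 6 states HyPaD and proves the main result.

## 2 Notation and Definitions

We write $[p]:=\{1,\dots,p\}$ and $e:=(1,\dots,1)^\top\in\mathbb R^p$. The relations $\le$ and $<$ between vectors hold componentwise, so $v\not<y$ means that $v_i\ge y_i$ for at least one $i$. The vector $y_{-i}$ is $y$ without its $i$-th component, and $(\alpha,y_{-i})$ is $y$ with that component replaced by $\alpha$. For $M\subseteq\mathbb R^p$ let

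$$M^\uparrow:=M+\mathbb R^p_+,\qquad M^\downarrow:=M-\mathbb R^p_+,$$

and let $\min M$ be the set of minimal elements of $M$ with respect to $\le$. If $M$ is finite, then $(\min M)^\uparrow=M^\uparrow$.

Points of $X$ are written as $x=(x_C,x_I)$, and $S$ is the feasible set of (MOMICP). For an integer assignment $a\in X_I$ we put $X_a:=X_C\times\{a\}$ and $S_a:=S\cap X_a$. The feasible assignments form the set $S_I:=\{a\in X_I\mid S_a\ne\emptyset\}$.

**Definition 2.1** *The nondominated set $\mathcal N$ consists of all $y\in f(S)$ for which no $x\in S$ satisfies $f(x)\le y$ and $f(x)\neq y$.*

As in [5], we are given a tolerance $\varepsilon>0$ and vectors $z,Z\in\mathbb R^p$ with $z<f(x)<Z$ for all $x\in S$, and all subproblems are solved exactly.

## 3 Enclosure and bound updates

We use the enclosure and its width from [4], in the form adopted in [5]. Finite sets $L,U\subseteq\mathbb R^p$ with $\mathcal N\subseteq L^\uparrow$ and $\mathcal N\subseteq U^\downarrow$ are called a *lower* and an *upper bound set*. They define the *enclosure* $\mathcal A(L,U):=L^\uparrow\cap U^\downarrow$, whose *width* is

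$$w(\mathcal A(L,U)):=\sup\{s(l,u)\mid l\in L,\ u\in U,\ l\le u\},\qquad s(l,u):=\min_{i\in[p]}(u_i-l_i).$$

We call a pair $(l,u)$ *wide* if $l+\varepsilon e<u$. Thus the width is at most $\varepsilon$ if and only if $L\times U$ contains no wide pair.

Bound sets are updated as follows [5, Algorithms 1 and 2]. For a finite set $L\subseteq\mathbb R^p$, a point $y\in\mathbb R^p$ and $i\in[p]$ let

$$A:=\{l\in L\mid l<y\},\quad B_i:=\{l\in L\mid l_i=y_i,\ l_{-i}<y_{-i}\},\quad P_i:=\{(y_i,l_{-i})\mid l\in A\},$$

and define

$$\begin{aligned}
\operatorname{UpdateLLB}(L,y)&:=(L\setminus A)\cup\bigcup_{i\in[p]}\bigl(P_i\cap\min(P_i\cup B_i)\bigr),\\
\operatorname{UpdateLUB}(U,y)&:=-\operatorname{UpdateLLB}(-U,-y).
\end{aligned}$$

**Lemma 3.1** *For all finite sets $L,U\subseteq\mathbb R^p$ and all $y\in\mathbb R^p$,*

$$\operatorname{UpdateLLB}(L,y)^\uparrow=\{v\in L^\uparrow\mid v\not<y\},\qquad \operatorname{UpdateLUB}(U,y)^\downarrow=\{v\in U^\downarrow\mid y\not<v\}.$$

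*Proof.* By symmetry we only need the first identity. Since $B_i\subseteq L\setminus A$, the update retains all of $\min(P_i\cup B_i)$. The left-hand side therefore equals $M^\uparrow$ for $M:=(L\setminus A)\cup P_1\cup\dots\cup P_p$.

Every $v\in M$ satisfies $v\in L^\uparrow$ and $v\not<y$, and both properties persist when $v$ is increased. Conversely, let $v\ge l$ for some $l\in L$ and $v_i\ge y_i$ for some $i$. If $l\notin A$, then $l\in M$. Otherwise $v\ge(y_i,l_{-i})\in M$. In both cases $v\in M^\uparrow$. □

In particular, $L^\uparrow$ and $U^\downarrow$ only shrink along a sequence of updates. Once $L$ has been updated with $y$, no later version of $L$ contains a point $l<y$. Once $U$ has been updated with $y$, no later version of $U$ contains a point $u>y$.

## 4 Improving the patches

The patch of $a\in S_I$ is the problem of minimizing $f$ over $S_a$. HyPaD keeps a set $L_a$ of lower bounds for each patch it has visited. All patches share one set $U$ of upper bounds, initially $\{Z\}$, and one finite set $\mathcal X$ of linearization points.

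At the first visit, the procedure InitIDS($a$) *initializes* $a$ [5, Algorithm 3]. It chooses $z^a\in\mathbb R^p$ with $z^a<f(x)$ for all $x\in S_a$, sets $L_a:=\{z^a\}$, and marks $a$ as *active*. It may also add finitely many points of $S_a$ to $\mathcal X$.

Later visits use Algorithm 1, which is [5, Algorithm 4]. For $l<u$ it solves

$$\min_{x,t}\ t\quad\text{s.t.}\quad f(x)\le l+t(u-l),\quad x\in S_a,\quad t\in\mathbb R. \tag{SUP}$$

An optimal solution exists because the continuous function $\max_i\,(f_i(x)-l_i)/(u_i-l_i)$ attains its minimum on the nonempty compact set $S_a$.

**Algorithm 1** UpdateIDS($a$)

```
1: choose σ ∈ (0, ε/2) and let K be a copy of L_a
2: for l ∈ K do
3:    if (l,u) is wide for some u ∈ U then
4:       select such a u with maximal s(l,u)
5:       compute an optimal solution (x*,t*) of (SUP)
6:       y^U = f(x*),  y^L = l + t*(u − l)
7:       if y^L ≮ Z then
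8:          τ = min_i (Z_i − l_i)/(u_i − l_i),  y^L = l + τ(u − l) − σe
9:       L_a = UpdateLLB(L_a, y^L),  U = UpdateLUB(U, y^U),  add x* to 𝒳
10: if no wide pair was found in line 3 then mark a as inactive
```

After their initialization, $L_a$ and $U$ change only in line 9. By Lemma 3.1 we thus always have $z^a\le l$ for $l\in L_a$ and $u\le Z$ for $u\in U$.

**Lemma 4.1** *Let $y^L,y^U$ be the update points in line 9 for a wide pair $(l,u)$ with center $c:=(l+u)/2$. Then*

*(i) no $x\in S_a$ satisfies $f(x)<y^L$,*

*(ii) $y^U\le c$ or $c\le y^L$.*

*Proof.* If line 8 is executed, then $1\le\tau\le t^*$, because $u\le Z$ and $l_i+t^*(u_i-l_i)\ge Z_i$ for some $i$. Hence $y^L\le l+t^*(u-l)$ in all cases. A point $x\in S_a$ with $f(x)<y^L$ would then be feasible for (SUP) with some $t<t^*$. This proves (i).

If $t^*\le1/2$, then $y^U\le l+t^*(u-l)\le c$. If $t^*>1/2$, then either $y^L=l+t^*(u-l)\ge c$, or line 8 gives $y^L\ge u-\sigma e\ge c$. This proves (ii). □

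By (ii), the center of a treated box cannot lie in the interior of any box formed from later bounds of the same patch. This is the reason for termination.

**Lemma 4.2** *For each $a\in S_I$, only finitely many calls of UpdateIDS($a$) find a wide pair.*

*Proof.* For each such call, record the first pair selected. It belongs to $L_a\times U$ as these sets stand at the start of the call. Let $(l,u)$ and $(l',u')$ be recorded in an earlier and a later call, let $c$ and $c'$ be their centers, and let $y^L,y^U$ be the update points for $(l,u)$.

Suppose that $\|c-c'\|_\infty\le\varepsilon/2$. As $(l',u')$ is wide, we get $l'<c<u'$. Lemma 4.1(ii) then yields $y^U<u'$ or $l'<y^L$, and Lemma 3.1 rules out both.

So the recorded centers have mutual distances greater than $\varepsilon/2$. Since they lie in the bounded box $[z^a,Z]$, there are only finitely many. □

**Remark 4.3** The proof also gives a count, although we will not need it. The cubes of edge length $\varepsilon/2$ around the recorded centers are disjoint and lie in $[z^a,Z]$. Hence at most $(2/\varepsilon)^p\prod_i(Z_i-z^a_i)$ calls find a wide pair. For $z^a\ge z$, this does not exceed the number in the proof of [5, Lemma 6.4].

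## 5 Global lower bounds and infeasible integer assignments

For $l<u$ and a finite nonempty set $\mathcal X\subseteq X$, HyPaD obtains an integer assignment and an update point for its global lower bounds from

$$\begin{aligned}
\min_{x,\eta,t}\ t\quad\text{s.t.}\quad&\eta\le l+t(u-l),\\
&f_i(\hat x)+\nabla f_i(\hat x)^\top(x-\hat x)\le\eta_i&&\forall i\in[p],\ \hat x\in\mathcal X,\\
&g_j(\hat x)+\nabla g_j(\hat x)^\top(x-\hat x)\le0&&\forall j\in[q],\ \hat x\in\mathcal X,\\
&x\in X,\quad\eta\in\mathbb R^p,\quad t\in\mathbb R.
\end{aligned}\tag{RSUP}$$

By convexity, $(x,\eta)=(x,f(x))$ satisfies the linearized constraints for every $x\in S$. After eliminating $\eta$ and $t$, one minimizes a maximum of finitely many affine functions over a compact set containing $S$. So an optimal solution exists.

Feasibility of $a\in X_I$ is decided by solving

$$\min_{x\in X_a}\ G(x),\qquad G(x):=\max_{j\in[q]}g_j(x). \tag{F}$$

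The minimum is attained, and it is positive exactly if $a\notin S_I$. In that case, Cut($a$) denotes the step that adds a minimizer of (F) to $\mathcal X$.

The two parts of the next lemma correspond to [5, Lemma 5.1] and to a result of Fletcher and Leyffer [6, Lemma 1].

**Lemma 5.1** *Let $(x^*,\eta^*,t^*)$ be an optimal solution of (RSUP).*

*(i) No $x\in S$ satisfies $f(x)<\eta^*$.*

*(ii) If $a\in X_I\setminus S_I$ and $\mathcal X$ contains a minimizer $\hat x$ of $G$ on $X_a$, then $x^*_I\ne a$.*

*Proof.* (i) Otherwise $(x,f(x),t)$ would be feasible for (RSUP) with some $t<t^*$.

(ii) Suppose that $x^*\in X_a$. For every $j$ with $g_j(\hat x)=G(\hat x)$, the linearized constraint gives $\nabla g_j(\hat x)^\top(x^*-\hat x)\le-G(\hat x)<0$. A sufficiently short step from $\hat x$ towards $x^*$ stays in the convex set $X_a$, strictly decreases these $g_j$, and keeps the others below $G(\hat x)$. This contradicts the minimality of $\hat x$. □

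## 6 Finiteness and Correctness of HyPaD

Algorithm 2 is [5, Algorithm 6] with its subroutines [5, Algorithms 5 and 7] written out. Only the storage differs. We add points to $\mathcal X$ directly instead of copying them at the end of a patch step, and we omit the list of image points, which is never read. An assignment is called *new* if it is neither initialized nor the integer part of a point of $\mathcal X$.

**Algorithm 2** HyPaD with starting point $x^0\in X$

```
1: L = {z},  U = {Z},  𝒳 = {x⁰}
2: if x⁰_I ∈ S_I then InitIDS(x⁰_I)
3: while w(𝒜(L,U)) > ε do
4:    for l ∈ L do
5:       if (l,u) is wide for some u ∈ U then
6:          select such a u with maximal s(l,u)
7:          compute an optimal solution (x*,η*,t*) of (RSUP)
8:          L = UpdateLLB(L, η*),  a = x*_I
9:          if a ∉ S_I then Cut(a)
10:         else if a is not initialized then InitIDS(a)
11:         else if a is active then UpdateIDS(a)
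12:         else if some b ∈ S_I is active then UpdateIDS(b)
13:         else if some b ∈ X_I is new then
14:            if b ∈ S_I then InitIDS(b) else Cut(b)
15:         else return min(⋃{L_b | b initialized}) and U
16: return L and U
```

Both theorems below hold under the assumptions of Sections 1 and 2, for every starting point and for all choices that the algorithms leave open.

**Theorem 6.1** *Algorithm 2 stops after finitely many steps.*

*Proof.* Call one execution of lines 6–15 an iteration. Every pass through the while loop contains an iteration, since a wide pair exists at its start and the finite sets $L,U$ do not change until one is found. It therefore suffices to show that there are finitely many iterations.

Each iteration that does not stop the algorithm calls InitIDS, Cut or UpdateIDS for an element of the finite set $X_I$. Fix $a\in X_I$.

- InitIDS($a$) is called at most once.
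- Cut($a$) is called at most once. Afterwards $a$ is not new, and by Lemma 5.1(ii) it does not appear in line 8.
- UpdateIDS($a$) is called only while $a$ is active. By Lemma 4.2 only finitely many calls find a wide pair, and the first call that finds none makes $a$ inactive for good.

Hence the number of iterations is finite. □

**Theorem 6.2** *The sets $L^{\rm out},U^{\rm out}$ returned by Algorithm 2 are a lower and an upper bound set, and*

$$\mathcal N\subseteq\mathcal A(L^{\rm out},U^{\rm out}),\qquad w(\mathcal A(L^{\rm out},U^{\rm out}))\le\varepsilon.$$

*Proof.* The sets $L$, $U$ and $L_a$ are always finite. Throughout the run we have

$$\mathcal N\subseteq U^\downarrow,\qquad f(S)\subseteq L^\uparrow,\qquad f(S_a)\subseteq L_a^\uparrow\ \text{ for all initialized }a. \tag{6.1}$$

Indeed, these inclusions hold at initialization. By Lemma 3.1, an update removes from $U^\downarrow$ only points $v>y^U$, and these are not in $\mathcal N$ because $y^U\in f(S)$. From $L^\uparrow$ it removes only points $v<\eta^*$, which are not in $f(S)$ by Lemma 5.1(i). From $L_a^\uparrow$ it removes only points $v<y^L$, which are not in $f(S_a)$ by Lemma 4.1(i).

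If the algorithm stops in line 16, the claim follows from (6.1) and the test in line 3.

Suppose that it stops in line 15, so that no assignment is active or new. Points with a feasible integer part enter $\mathcal X$ only in lines 1–2 or through InitIDS and UpdateIDS, and in each case that integer part is initialized. Consequently every $a\in S_I$ is initialized and inactive. By (6.1) we have $\mathcal N\subseteq(U^{\rm out})^\downarrow$ and

$$\mathcal N\subseteq\bigcup_{a\in S_I}f(S_a)\subseteq\bigcup_{a\in S_I}L_a^\uparrow=(L^{\rm out})^\uparrow.$$

When $a$ became inactive, $L_a\times U$ contained no wide pair. The set $L_a$ has not changed since, and by Lemma 3.1 each $u\in U^{\rm out}$ satisfies $u\le u'$ for some $u'$ in that earlier set $U$. So $L_a\times U^{\rm out}$ contains no wide pair. As $L^{\rm out}\subseteq\bigcup_{a\in S_I}L_a$, the width is at most $\varepsilon$. □
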